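\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\gbinom}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}_q}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lbarsq}{\overline{\mathcal{L}^2}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sspan}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Coded Caching via Projective Geometry:\\ A short proof from a single partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded caching lowers the load on a broadcast link, usually at the price of cutting each file into very many subfiles. Chittoor, Bhavana and Krishnan used projective geometries over finite fields to obtain a scheme whose subpacketization is subexponential in the number of users $K$. In this work, we give a short, self-contained proof of their main theorem, for the same line graph, with the same exact parameters, and over its whole range ($q$ a prime power and $k,m,t$ positive integers with $m+t\leq k$). Earlier proofs first enumerate the subfiles and then construct the transmissions. We show that the first stage can be dropped. The transmissions of one scheme index the subfiles of the next, so the subpacketization is a product of rates, and one partition yields both the delivery scheme and its parameters. For fixed $q$ and fixed $\alpha=k-m-t\geq 1$, we recover the cached fraction at most $q^{-\alpha}$, rate $\Theta(K/\log_q K)$ and subpacketization at most $q^{(\log_q K)^2}$.
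\end{abstract}

\section{Introduction}
Storage near the users of a network can be filled when traffic is light, and then exploited when traffic is heavy. \textit{Coded caching}, due to Maddah-Ali and Niesen \cite{MaN}, does this in such a way that one broadcast is useful to several users with different demands.

In their model a server holds $N$ files, each cut into $F$ subfiles of equal size. The number $F$ is the \textit{subpacketization}. In the \textit{caching phase}, each of $K$ users stores a fraction $\frac{M}{N}$ of every file. In the \textit{delivery phase}, each user names a file, and the server broadcasts enough for all of them to decode. If every broadcast is as long as a subfile, the \textit{rate} is
\[
R=\frac{\text{number of broadcasts}}{F}.
\]
The scheme of \cite{MaN} has a subfile for every set of $r=\frac{KM}{N}$ users and a broadcast for every set of $r+1$ users. Its subpacketization is therefore exponential in $K$ when $0<\frac{M}{N}<1$ is fixed.

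Placement delivery arrays \cite{YCTC}, strong edge colourings \cite{YTCC} and line graphs \cite{PK} have all been used to look for schemes with smaller $F$. In the last of these frameworks, Chittoor, Bhavana and Krishnan \cite{CBK} constructed a scheme from a finite projective space. Their main result \cite[Theorem 4]{CBK} gives its exact parameters. Most of their proof is spent on the number of subfiles that a user misses, which is found from a subspace intersection formula and three further counting claims.

The closest later work is that of Chittoor and Krishnan \cite{CK}, where users are pairs of points. It replaces the intersection formula by a direct enumeration of independent tuples \cite[Lemma 3]{CK}, and this method applies equally to the scheme of \cite{CBK}. The journal paper \cite{CKSB} develops a more general family (its Scheme B), with induced matchings in place of line graphs. Specializing the approach of \cite{CK,CKSB} gives the simplest earlier proof known to us. That proof still has two stages: an enumeration which finds the sizes and degrees of the caching graph, and a partition of the missing subfiles into broadcasts.

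Our contribution is to remove the first stage. The partition makes sense for independent sets of every size, and its blocks at size $j$ are indexed by the independent sets of size $j+1$. It therefore counts the subfiles by itself. The number of subfiles missed by a user never has to be enumerated. The scheme is that of \cite{CBK}, and its broadcast rule is that of \cite{MaN} restricted to independent sets. The tool is ordinary double counting, as in $(K-j)\binom{K}{j}=(j+1)\binom{K}{j+1}$. We claim only the shorter proof.

Section \ref{review} recalls the line graph definitions. Section \ref{proof} proves the theorem from one lemma, using no result of the papers above. Section \ref{asymptotics} derives the asymptotics and compares the proofs. The lower bound on the rate in \cite{CBK} is a separate result and is not treated here.

\textit{Notations and Terminology:} We write $Y\setminus V$ for $Y\setminus\{V\}$. For a graph $\LL$, the graph $\Lbarsq$ has the same vertices, and two distinct vertices are joined in it when they are nonadjacent and have no common neighbour in $\LL$.

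\section{Review of the line graph framework of \cite{PK}}
\label{review}
Let $\mathcal{K}$ be a set of $K$ users and $\mathcal{F}$ a set of $F$ subfile indices. Subfile $f$ of the $i$th file is an element $w_{i,f}$ of a finite Abelian group. A set $E\subseteq\mathcal{K}\times\mathcal{F}$ specifies a caching phase: user $v$ stores $w_{i,f}$ for all $i$ if $(v,f)\notin E$, and for no $i$ otherwise.

The \textit{line graph} $\LL$ has vertex set $E$, and two distinct pairs are adjacent when they agree in a coordinate. The pairs with a given first coordinate form a \textit{user clique}, and those with a given second coordinate form a \textit{subfile clique}.

\begin{definition}[\cite{PK}, in the form used in \cite{CK}]
$\LL$ is a $(c,d)$-caching line graph if all user cliques have a common size $D$, all subfile cliques have size $c$, and $E$ can be partitioned into cliques of $\Lbarsq$ of size $d$.
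\end{definition}

In this case $\frac{M}{N}=1-\frac{D}{F}$. The further structural conditions listed in \cite{CBK} hold automatically, because the neighbours of $(v,f)$ outside its user clique are the other pairs in the subfile clique of $f$, at most one for each user. We permit $c=0$, meaning that everything is cached. This happens below only at the endpoint $k=m+t$.

\section{A short proof for the projective geometry based scheme}
\label{proof}
\subsection{Review of projective geometries over finite fields}
Let $q$ be a prime power. A \textit{point} of $\fq^n$ is a $1$-dimensional subspace. For a set $X$ of points, $\sspan{X}$ denotes their sum, and $X$ is \textit{independent} if $\dim\sspan{X}=|X|$. Let $\I_j$ be the family of independent sets of $j$ points, so that $\I_0=\{\emptyset\}$.

A $j$-dimensional subspace omits $q^n-q^j$ vectors, and each point outside it contains $q-1$ of these. The number of points outside it is thus
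\begin{equation}\label{cj}
c_j=\frac{q^n-q^j}{q-1},\qquad 0\leq j\leq n.
\end{equation}
We need $q$-binomial coefficients only to state the result, and use only their definition,
\begin{equation}\label{gauss}
\gbinom{a}{b}=\prod_{j=0}^{b-1}\frac{q^a-q^j}{q^b-q^j}.
\end{equation}

\subsection{The caching line graph of \cite{CBK}}
Take positive integers $k,m,t$ with $m+t\leq k$, and a subspace $W\subseteq\fq^k$ of dimension $t-1$. The set $\V$ of users consists of the $t$-dimensional subspaces containing $W$. The subfile indices are the sets $X$ of $m+1$ users whose sum has dimension $m+t$. The vertices of $\LL$ are the pairs $(V,X)$ with $V$ not contained in that sum.

Put
\[
n=k-t+1,\qquad r=m+1,
\]
so that $r\leq n$. For subspaces containing $W$, passing to $\fq^k/W\cong\fq^n$ preserves sums and inclusions and lowers dimensions by $t-1$. Hence we may take $\V$ to be the set of points of $\fq^n$. The set of subfile indices is then $\I_r$, and the vertex set of $\LL$ is $E_r$, where
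\[
E_j=\{(V,X)\in\V\times\I_j: V\nsubseteq\sspan{X}\}.
\]

\subsection{Delivery scheme and parameters from one partition}
The following lemma will be used at $j=r$ to obtain the broadcasts, and at $j<r$ to obtain the subpacketization.

\begin{lemma}\label{partition}
For $0\leq j\leq n$, the sets
\[
C_Y=\{(V,Y\setminus V):V\in Y\},\qquad Y\in\I_{j+1},
\]
partition $E_j$. Consequently
\begin{equation}\label{key}
c_j\,|\I_j|=|E_j|=(j+1)\,|\I_{j+1}|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a set $X$ of $j$ points and a point $V$, we have $X\cup\{V\}\in\I_{j+1}$ exactly when $X\in\I_j$ and $V\nsubseteq\sspan{X}$. So $(V,X)\mapsto X\cup\{V\}$ maps $E_j$ onto $\I_{j+1}$, with fibres $C_Y$. Each fibre has $j+1$ elements, and by (\ref{cj}) each $X\in\I_j$ occurs in $c_j$ pairs.
\end{IEEEproof}

We can now prove the main theorem of \cite{CBK}.

\begin{theorem}[{\cite[Theorem 4]{CBK}}]\label{main}
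Let $q$ be a prime power and let $k,m,t$ be positive integers with $m+t\leq k$. Then $\LL$ is a $(c,d)$-caching line graph with
\[
c=q^{m+1}\gbinom{k-m-t}{1},\qquad d=m+2,
\]
and it gives a coded caching scheme with
\begin{align*}
K&=\gbinom{k-t+1}{1},\\
F&=\gbinom{k-t+1}{m+1}\frac{\prod_{i=0}^{m}(q^{m+1}-q^i)}{(q-1)^{m+1}(m+1)!},\\
\frac{M}{N}&=1-q^{m+1}\gbinom{k-t}{m+1}\Big/\gbinom{k-t+1}{m+1},\\
R&=\frac{q^{m+1}}{m+2}\gbinom{k-m-t}{1}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
\textit{Delivery.} Let user $V$ demand file $\delta(V)$. For each $Y\in\I_{r+1}$ the server broadcasts
\[
\sum_{V\in Y}w_{\delta(V),\,Y\setminus V}.
\]
For distinct $V,V'\in Y$ we have $V\in Y\setminus V'$, and so
\begin{equation}\label{cross}
(V,Y\setminus V')\notin E_r.
\end{equation}
Thus $V$ has cached every summand but its own, and recovers that one by subtraction. By Lemma \ref{partition}, every missing subfile is delivered in this way. Also, two members $(V,Y\setminus V)$ and $(V',Y\setminus V')$ of $C_Y$ differ in both coordinates, so they are nonadjacent in $\LL$. Their only possible common neighbours are $(V,Y\setminus V')$ and $(V',Y\setminus V)$, which (\ref{cross}) excludes. Hence the $C_Y$ are cliques of $\Lbarsq$, of size $d=r+1$.

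\textit{Parameters.} By (\ref{cj}), there are $K=c_0$ users and every subfile clique has size $c=c_r$. The group $GL_n(\fq)$ preserves $E_r$ and is transitive on points, so the user cliques have a common size $D$, with $KD=|E_r|=c_rF$. Together with (\ref{key}), this gives
\begin{gather*}
R=\frac{|\I_{r+1}|}{|\I_r|}=\frac{c_r}{r+1},\qquad
1-\frac{M}{N}=\frac{D}{F}=\frac{c_r}{c_0},\\
F=\prod_{j=0}^{r-1}\frac{|\I_{j+1}|}{|\I_j|}=\frac{c_0c_1\cdots c_{r-1}}{r!}.
\end{gather*}
These are the stated values, since (\ref{cj}) and (\ref{gauss}) give
\begin{gather*}
c_j=q^j\gbinom{n-j}{1},\qquad
\prod_{j=0}^{r-1}c_j=\gbinom{n}{r}\prod_{j=0}^{r-1}\frac{q^r-q^j}{q-1},\\
q^r\gbinom{n-1}{r}\Big/\gbinom{n}{r}
=\prod_{j=0}^{r-1}\frac{q^n-q^{j+1}}{q^n-q^j}=\frac{c_r}{c_0}.
\end{gather*}
\end{IEEEproof}

The proof explains the formula for $F$. The scheme with subfile indices $\I_j$ has rate $R_j=c_j/(j+1)$, and its broadcasts index the subfiles of the next scheme. Therefore
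\[
F=R_0R_1\cdots R_{r-1}.
\]
In the Fano plane ($q=2$, $n=3$), for instance, $R_0,R_1,R_2$ are $7,3,\frac43$. So $r=2$ gives $F=21$ and $R=\frac43$, with $K=7$ and $\frac{M}{N}=\frac37$.

\section{Asymptotic analysis and comparison of proofs}
\label{asymptotics}
The asymptotic statements of \cite{CBK} follow without any estimates for $q$-binomial coefficients or factorials.

\begin{corollary}
In Theorem \ref{main}, suppose that $\alpha=k-m-t\geq1$. Then $\frac{M}{N}\leq q^{-\alpha}$, $F\leq q^{(\log_qK)^2}$, and
\[
\frac{K}{2(\log_qK+1)}\leq R\leq\frac{K}{\log_qK-\alpha+1}.
\]
In particular, $R=\Theta(K/\log_qK)$ as $m\to\infty$ with $q$ and $\alpha$ fixed.
\end{corollary}
\begin{IEEEproof}
Since $n=r+\alpha$, we have $\frac{M}{N}=\frac{q^r-1}{q^n-1}\leq q^{-\alpha}\leq\frac12$, and so $K/2\leq c_r\leq K$. From $q^{n-1}\leq K\leq q^n$ we get
\[
r\leq r+\alpha-1\leq\log_qK\leq r+\alpha.
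\]
Substituting into $R=c_r/(r+1)$ gives the bounds on $R$. A subfile index is a set of $r$ users, so $F\leq K^r\leq q^{(\log_qK)^2}$.
\end{IEEEproof}

The assumption $\alpha\geq1$ is needed, since $R=0$ when $\alpha=0$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{CBK} & \cite{CK} & Here\\
\hline
Subspace intersection formula & yes & no & no\\
Separate enumeration of tuples & yes & yes & no\\
Explicit computation of $D$ & yes & yes & no\\
Imported graph-to-scheme theorem & yes & yes & no\\
Partition into broadcasts & yes & yes & yes\\
Transitivity of $GL_n(\fq)$ on points & no & no & yes\\
\hline
\end{tabular}
\caption{Ingredients of the proof in \cite{CBK}, of the method of \cite{CK}, and of the present proof.}
\label{compare}
\end{table}

Table \ref{compare} compares the arguments. The partition in Lemma \ref{partition}, for $j=r$, is already in \cite{CBK}. The count (\ref{cj}) is the first step of \cite[Lemma 3]{CK}, the relation $KD=cF$ is in \cite{PK}, and removing $W$ by a quotient is standard. The saving comes from using the partition for every $j$, and from replacing the computation of $D$ by symmetry. Neither step depends on users being single points, as our last remark shows.

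\begin{remark}
Let $s\geq1$ and $r+s\leq n$. Take $\I_s$ as the users and $\I_r$ as the subfile indices, and let $U$ miss $X$ exactly when $U\cup X\in\I_{r+s}$. The fibre of $(U,X)\mapsto U\cup X$ over $Y$ consists of the $\binom{r+s}{s}$ pairs $(U,Y\setminus U)$ with $U\subseteq Y$ and $|U|=s$. Distinct $s$-subsets $U,U'$ of $Y$ satisfy $U\cap(Y\setminus U')\neq\emptyset$, which replaces (\ref{cross}). The group $GL_n(\fq)$ is transitive on $\I_s$. The same proof therefore gives a scheme with $K=|\I_s|$, $F=|\I_r|$ and
\[
R=\frac{|\I_{r+s}|}{|\I_r|},\qquad 1-\frac{M}{N}=\binom{r+s}{s}\frac{R}{K},
\]
where $|\I_j|=c_0\cdots c_{j-1}/j!$ by (\ref{key}). For $s=2$ these are the parameters of \cite[Theorem 1]{CK}.
\end{remark}

\end{document}
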